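# Mesh-Independent Switching Bounds for Discrete-Time Systems with Nonlinear Programs Embedded

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of active set changes along a discrete-time trajectory independently of the number of time steps. All data are assumed to be definable in an o-minimal structure (for example, semialgebraic). Consider a recursion $x_{k+1}=S_k(x_k+G_k(x_k))$ with symmetric positive definite matrices $S_k$ and Lipschitz mappings $G_k$. Its solutions are shown to enter or leave a definable set at most $N(1+\Lambda)$ times, where $\Lambda$ is the sum of the Lipschitz constants and $N$ is independent of the parameters, the initial state, and the number of steps. For Lipschitz vector fields on a fixed horizon, Runge–Kutta methods therefore switch a bounded number of times as the mesh is refined. An irreducible linear multistep method has this property for all starting values if and only if the roots of its first characteristic polynomial are simple and positive. On compact sets, the bounds extend to the lexicographic sensitivity systems of embedded nonlinear programs satisfying linear independence and strong second-order sufficiency. For discretized optimal control problems on a fixed horizon whose stage programs have unique regular KKT points in a compact set, the number of active sets grows only polynomially with the number of stages. The same holds for the critical regions of input-constrained linear model predictive control. The constants are not explicit, and pure state constraints are not covered.

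**Key words.** parametric optimization, active sets, non-Zeno behavior, time-stepping methods, lexicographic directional derivatives, o-minimal structures, model predictive control

**AMS subject classifications.** 90C31, 49M25, 65L06, 39A21, 03C64

## 1. Introduction

Sussmann [24] bounded the number of switches along trajectories of piecewise analytic vector fields. Pang and Shen [18] showed that a differential equation with an analytic, strongly regular complementarity problem embedded changes its active set finitely often in finite time. These results give no information about the trajectories that are actually computed. A numerical solution may repeatedly cross a surface along which the exact solution travels, and convergence does not limit the number of crossings. In this article, switching bounds are obtained directly in discrete time, and the linear multistep methods that admit them are characterized.

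The question arises in the sensitivity theory of Stechlinski, Khan, and Barton [23]. They extended the results of Fiacco and McCormick [9] on nonlinear programs (NLPs) to active set changes by means of lexicographic directional (LD-) derivatives [12, 16]. Their sensitivity system can be solved by cycling through subsets of the weakly active constraints, or by a sequence of quadratic programs [22]. The applications proposed in [23] are dynamic systems with NLPs embedded and model predictive control. In both, a mesh with $K$ steps and $m$ constraints per step allows $2^{mK}$ active set sequences. The same count underlies the exponential worst-case estimate for the number of critical regions in explicit model predictive control [1].

The main result concerns recursions of the form

$$x_{k+1}=S(p,k)\big(x_k+G(p,k,x_k)\big),\tag{1}$$

and triangular systems of such recursions, with definable data. Here $p$ is a parameter, $S$ is symmetric positive definite, and $G$ is Lipschitz in $x$. The number of switches relative to a definable partition is shown to be at most $N(1+\Lambda)$, where $\Lambda$ is the sum of the Lipschitz constants of $G$ over the steps taken. No bound on $S$ or its inverse is required, so (1) need not be close to the identity. A constant matrix $A$ admits mesh-independent bounds under all definable Lipschitz perturbations $Ax+hF(x)$ exactly when it is diagonalizable with positive eigenvalues.

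Three consequences are derived.

- For definable Lipschitz vector fields, all Runge–Kutta methods and the two-step backward differentiation formula (BDF) have mesh-independent switching bounds. The three-step BDF and the Adams methods with two or more steps do not, even for linear vector fields.
- For an embedded NLP satisfying the regularity conditions of [23], the branch selected by the sensitivity system changes a bounded number of times along numerical trajectories in a compact set. This holds although the sensitivity equations are discontinuous.
- For optimal control problems on a fixed horizon with uniformly regular stage programs, only polynomially many of the $2^{mK}$ active sets occur. This bounds the number of critical regions, the size of the B-subdifferential of the solution, and the number of linear solves needed for cycling.

Earlier switching bounds concern continuous time. Shen [20, 21] obtained bounds that are uniform in the parameters for piecewise analytic and piecewise affine systems, and Khan and Barton [11] treated compositions of analytic and absolute-value functions. Related nonoscillation results are due to Khovanskii [13] for Pfaffian systems and to Novikov and Yakovenko [17] for polynomial vector fields. Comte and Yomdin [4] bounded the rotation of Lipschitz flows, and Le Gal, Matusinski, and Sanz Sánchez [15] studied definable systems of two equations. In discrete time, Boshernitzan [3] studied fields of nonoscillating sequences, and [5] gives conditions under which a conewise linear system switches finitely often. No general bound that is uniform in the step size appears to be available.

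The proof uses the regular cell decomposition of Kurdyka and Parusiński [14], a discrete form of Rolle's theorem, and an extraction argument in the spirit of Erdős and Szekeres [8]. It also uses the forward and backward summation from the discrete Levinson theorem of Benzaid and Lutz [2]. The resulting constants are very large and are not computed.

Section 2 collects background material. The switching bound is proved in section 3 and specialized to time-stepping methods in section 4. Section 5 treats embedded NLPs and discretized optimal control, and section 6 concludes.

## 2. Background material

Norms are Euclidean unless stated otherwise. An *interval* of indices is a nonempty finite set $I$ of consecutive integers, and $I^-\equiv I\setminus\{\max I\}$. A *run* of a sequence $(c_k)_{k\in I}$ is a maximal subinterval on which the sequence is constant. The number of switches is thus one less than the number of runs. The sign function takes the values $-1,0,1$.

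Given $\ell_k\ge0$ and $\delta>0$, the interval $I$ can be partitioned into at most

$$1+\delta^{-1}\sum_{k\in I^-}\ell_k\tag{2}$$

intervals $J$ satisfying $\sum_{k\in J^-}\ell_k\le\delta$. Indeed, if maximal such intervals are chosen from left to right, each one except the last satisfies $\sum_{k\in J}\ell_k>\delta$.

### 2.1. Definable sets and functions

An o-minimal structure on the real field is fixed throughout, and *definable* refers to this structure [6, 7]. The semialgebraic sets are the basic example. A larger structure also contains the exponential function and all analytic functions restricted to compact boxes. For $E\subset\mathbb R^q\times\mathbb R^n$, write $E_b\equiv\{x:(b,x)\in E\}$. The following standard facts are used [6].

- Sets and functions specified by first-order formulas in definable data are definable.
- If $E\subset\mathbb R^q\times\mathbb R$ is definable, the number of connected components of $E_b$ is bounded independently of $b$.
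- A definable family of nonempty sets has a definable selection.
- Every definable set is a finite Boolean combination of closed definable sets.

A *label* is a definable function with finitely many values. The active set of a definable NLP is an example.

Suppose that $\tau$ is a definable real function on $E$ and that each $\tau(b,\cdot)$ is $L$-Lipschitz on $E_b$. Then $\inf_{x'\in E_b}\{\tau(b,x')+L\|x-x'\|\}$, taken as zero if $E_b=\emptyset$, is a definable extension that is $L$-Lipschitz in $x$ on $\mathbb R^n$. Vector-valued functions are extended componentwise.

*Regular cells with constant $c$* are defined inductively, starting from $\mathbb R^0$. Such a cell in $\mathbb R^n$ has the form

$$\{(v,\xi):v\in C,\ \xi=\varphi(v)\}\quad\text{or}\quad\{(v,\xi):v\in C,\ \varphi_1(v)<\xi<\varphi_2(v)\}.$$

Here $C\subset\mathbb R^{n-1}$ is a regular cell with constant $c$, and the bounding functions are definable and $C^1$ on the manifold $C$, with gradients of norm at most $c$. It is required that $\varphi_1<\varphi_2$, and $\varphi_1\equiv-\infty$ or $\varphi_2\equiv+\infty$ is allowed.

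**Theorem 2.1** (see [14, section 1]). *For each $n$ there is $c_n\ge1$ with the following property. Every finite definable partition of $\mathbb R^q\times\mathbb R^n$ has a finite definable refinement such that, for each part $E$, a fixed orthogonal change of coordinates in $\mathbb R^n$ makes every nonempty $E_b$ a regular cell with constant $c_n$. Any two points $x,x'\in E_b$ are joined in $E_b$ by a piecewise $C^1$ arc of length at most $c_n\|x-x'\|$.*

### 2.2. LD-derivatives and parametric nonlinear programs

Let $F$ be piecewise differentiable ($PC^1$) near $y$, and let $Y$ have columns $Y^1,\dots,Y^c$. Set $F^{(0)}\equiv F'(y;\cdot)$ and $F^{(j)}\equiv[F^{(j-1)}]'(Y^j;\cdot)$. The *LD-derivative* is

$$F'(y;Y)\equiv\big[F^{(0)}(Y^1)\ \cdots\ F^{(c-1)}(Y^c)\big].$$

Its $j$th column depends only on $y,Y^1,\dots,Y^j$. Directional differentiation preserves Lipschitz constants and definability. This column is therefore Lipschitz in $Y^j$, with any local Lipschitz constant of $F$ at $y$, and it is definable if $F$ is. It may be discontinuous in its other arguments.

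The *B-subdifferential* $\partial^{\rm B}F(y)$ is the set of limits of Jacobians at points of differentiability tending to $y$. If $Y$ is square and nonsingular, the *lexicographic derivative* $F'(y;Y)Y^{-1}$ belongs to $\partial^{\rm B}F(y)$ [12].

Consider the NLP

$$\min_x\ f(p,x)\quad\text{s.t.}\quad g(p,x)\le0,\tag{3}$$

with $C^2$ data and Lagrangian $\mathcal L=f+\mu^{\rm T}g$. At a KKT point, the strongly active, weakly active, and inactive sets are

$$A^+\equiv\{i:\mu_i>0\},\qquad A^0\equiv\{i:g_i=0=\mu_i\},\qquad A^-\equiv\{i:g_i<0\}.$$

The KKT point is called *regular* if the linear independence constraint qualification and the strong second-order sufficient condition hold. That is, the gradients $\nabla_xg_i$, $i\in A^+\cup A^0$, are linearly independent, and $\nabla^2_{xx}\mathcal L$ is positive definite on the orthogonal complement of $\{\nabla_xg_i:i\in A^+\}$.

**Theorem 2.2** (see [23, section 5]). *Near a regular KKT point, the KKT points of (3) form the graph of a $PC^1$ mapping $p\mapsto(\tilde x(p),\tilde\mu(p))$. Its LD-derivative in the directions $P$ is the unique solution $(X,U)$ of*

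$$\begin{gathered}\nabla^2_{xx}\mathcal L\,X+\nabla^2_{xp}\mathcal L\,P+(J_xg)^{\rm T}U=0,\qquad V\equiv-J_xg\,X-J_pg\,P,\\ V_i=0\ \ (i\in A^+),\qquad U_i=0\ \ (i\in A^-),\qquad \operatorname{lmin}(V_i,U_i)=0\ \ (i\in A^0),\end{gathered}\tag{4}$$

*where $V_i,U_i$ are rows and $\operatorname{lmin}$ is the lexicographic minimum. For $A^+\subset\mathcal J\subset A^+\cup A^0$, the linear system formed by the first line of (4) and*

$$V_i=0\ \ (i\in\mathcal J),\qquad U_i=0\ \ (i\notin\mathcal J)\tag{5}$$

*has a unique solution.*

This linear system is called the *classical system for $\mathcal J$*. Equality constraints may be included and are treated as members of $A^+$ [23, Remark 5.7].

## 3. Definable difference equations: Uniform switching bounds

The bound is proved by induction on the state dimension. Labels are first reduced to the signs of functions that vanish on Lipschitz graphs. A solution that crosses such a graph many times is then compared with a solution driven by the lower-dimensional dynamics on the graph.

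A *wall* is a function on $\mathbb R^q\times\mathbb R^n$ of the form $\omega(b,x)=\xi-\psi(b,v)$. Here $x=(v,\xi)\in\mathbb R^{n-1}\times\mathbb R$ after a permutation of coordinates, and $\psi$ is definable and Lipschitz in $v$ with a constant independent of $b$.

**Lemma 3.1.** *For every label $\chi$ on $\mathbb R^q\times\mathbb R^n$, there are a label $\chi_0$ on $\mathbb R^q$ and finitely many walls such that $\chi(b,x)$ is determined by $\chi_0(b)$ and the signs of the walls at $(b,x)$.*

*Proof.* Fix $\varepsilon>0$. Call a definable function $\omega$ *flat* if, for some unit vector $a$, the function $x\mapsto\omega(b,x)-a^{\rm T}x$ is $\varepsilon$-Lipschitz for every $b$. Let $\mathcal A_n$ be the Boolean algebra generated by the sets $\{\omega>0\}$ with $\omega$ flat and the sets $B\times\mathbb R^n$ with $B$ definable. It is first shown, by induction on $n$, that $\mathcal A_n$ contains every definable set. The case $n=0$ is immediate.

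The algebra $\mathcal A_n$ is invariant under orthogonal changes of $x$. By induction, it contains $C\times\mathbb R$ for every definable $C\subset\mathbb R^q\times\mathbb R^{n-1}$. Apply Theorem 2.1, and partition $\mathbb R^q$ according to the form of the cells. It then suffices to treat the sets

$$\{(b,v,\xi):(b,v)\in C,\ \pm(\xi-\varphi(b,v))>0\},$$

where $\varphi$ is definable and $\varphi(b,\cdot)$ is $C^1$ on the manifold $C_b$, with gradient of norm at most $c_n$.

Partition $C$ into finitely many definable sets, on each of which this gradient is within $\varepsilon/c_{n-1}$ of a fixed vector $a'$. Refine the partition by Theorem 2.1. Integration along arcs shows that $\varphi(b,v)-a'^{\rm T}v$ is $\varepsilon$-Lipschitz in $v$ on each part. Let $\tau$ be its extension from that part, as in section 2.1. The function

$$\big(\xi-a'^{\rm T}v-\tau(b,v)\big)\big/\sqrt{1+\|a'\|^2}$$

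is flat, and it has the sign of $\xi-\varphi(b,v)$ over that part. This completes the induction.

Now take $\varepsilon=1/(2\sqrt n)$, and let $\omega$ be flat. Some entry of $a$ has absolute value at least $2\varepsilon$. Thus $\omega$ or $-\omega$ increases at rate at least $\varepsilon$ in the corresponding coordinate $\xi$. Since $\omega$ is $2$-Lipschitz in $x$, its zero set is a definable graph $\xi=\psi(b,v)$, where $\psi$ is $(2/\varepsilon)$-Lipschitz in $v$. The sign of the wall $\xi-\psi$ determines the sign of $\omega$. ∎

**Definition 3.2.** *A family $\mathcal B$ of finite sequences $(b_k)_{k\in I}$ in $\mathbb R^q$ is called tame if*

(i) *there is a definable mapping $a$ such that every member satisfies $b_{k+1}=a(b_k)$ for $k\in I^-$;*

(ii) *for each label $\chi$, the number of runs of $\chi(b_k)$ is bounded over $\mathcal B$.*

The interval $I$ may vary from member to member. Tame families are taken to be closed under restriction to subintervals, which does not affect either condition. The sequences $b_k=(p,k)$, with $p$ and $I$ arbitrary, form a tame family by the uniform bound on connected components.

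**Lemma 3.3.** *Let $\mathcal B$ be tame, and let $\gamma>0$ and $c$ be definable real functions. The sequences $(b_k,\xi_k)$ with $(b_k)\in\mathcal B$ and $\xi_{k+1}=\gamma(b_k)\xi_k+c(b_k)$ form a tame family.*

*Proof.* By Lemma 3.1, it suffices to bound the runs of $\operatorname{sign}r_k$, where $r_k=\xi_k-\psi(b_k)$ and $\psi$ is definable. One has

$$r_{k+1}=\gamma(b_k)r_k+e(b_k),\qquad e\equiv\gamma\psi+c-\psi\circ a.$$

The sequence $\operatorname{sign}e(b_k)$ has boundedly many runs. On each of them $\operatorname{sign}r_k$ is monotone, and so has at most three runs. ∎

The next lemma is combinatorial. It supplies the scale against which comparison errors are measured.

**Lemma 3.4.** *For all positive integers $n$ and $M$ there is $R(n,M)$ with the following property. Let $(r_k)_{k\in I}$ be a real sequence whose sign has at least $R(n,M)$ runs. Let $w_1,\dots,w_n$ be positive sequences on $I$ whose growth factors $\gamma_{j,k}\equiv w_{j,k+1}/w_{j,k}$ satisfy $\gamma_{1,k}\le\dots\le\gamma_{n,k}$ on $I^-$. Then there are an interval $J\subset I$ and a positive sequence $\phi\ge|r|$ on $J$ such that*

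(a) *$\phi/w_i$ is monotone on $J$ for every $i$;*

(b) *the set of contacts $\{k\in J:\phi_k=|r_k|\}$ meets at least $M$ runs of $\operatorname{sign}r$;*

(c) *if $s<k<s'$ and $s,s'$ are consecutive contacts, then for some $i$,*

$$\frac{\phi_k}{w_{i,k}}\le\min\Big\{\frac{\phi_s}{w_{i,s}},\frac{\phi_{s'}}{w_{i,s'}}\Big\}.$$

*Proof.* Put $u_{j,k}\equiv|r_k|/w_{j,k}$. Call $Z\subset I$ *sparse* if its elements lie in distinct runs of $\operatorname{sign}r$ and $r$ does not vanish on $Z$. A sparse set is called

- *$j$-rising* if $u_{j,s}\le u_{j,k}$ whenever $k\in Z$ and $\min Z\le s\le k$;
- *$j$-falling* if $u_{j,s}\le u_{j,k}$ whenever $k\in Z$ and $k\le s\le\max Z$.

In both conditions $s$ ranges over all integers in the stated range. By convention, every sparse set is $0$-rising and $(n+1)$-falling. The first step is to find, for some $j\in\{0,\dots,n\}$, a set of $M$ elements that is both $j$-rising and $(j+1)$-falling.

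Define $R_n\equiv M$, $R_j\equiv2^{M+R_{j+1}}$ for $j<n$, and $R(n,M)\equiv2R_0$. Two zero runs cannot be adjacent, so a $0$-rising set of $R_0$ elements exists. Suppose that $Z$ is $j$-rising with $R_j$ elements and $j<n$, and put $t\equiv M+R_{j+1}$. Let $Z^*\supset Z$ consist of all $k\in[\min Z,\max Z]$ such that $r_k\ne0$ and, if $j\ge1$,

$$u_{j,s}\le u_{j,k}\quad\text{for }\min Z\le s\le k.$$

On any subinterval of $[\min Z,\max Z]$ whose left endpoint lies in $Z^*$, every maximizer $k$ of $u_{j+1}$ lies in $Z^*$. Indeed, $r_k\ne0$. If $j\ge1$, then $u_{j,k}$ dominates the earlier values of $u_j$ in the subinterval, because $w_{j+1}/w_j$ is nondecreasing. The value at the left endpoint dominates the remaining ones.

Construct nested intervals $J_1\supset\dots\supset J_{t+1}$ such that $\min J_i\in Z^*$ and $Z^*\cap J_i$ meets at least $2^{t-i+1}$ runs. Start with $J_1=[\min Z,\max Z]$. Given $J_i$ with $i\le t$, let $k_i\in Z^*$ maximize $u_{j+1}$ on $J_i$, and delete the run containing $k_i$. On one of the two remaining sides, $Z^*$ meets at least $2^{t-i}$ runs. Let $J_{i+1}$ be that side, shortened to begin at its first point of $Z^*$.

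The points $k_1,\dots,k_t$ form a sparse subset of $Z^*$. Those $k_i$ that lie to the left of $J_{i+1}$ form a set that is $j$-rising and $(j+1)$-falling. Those that lie to the right form a $(j+1)$-rising set. Either the first set has at least $M$ elements, and the search ends, or the second has at least $R_{j+1}$ elements, and the construction is repeated with $j+1$. At $j=n$ the search ends by convention.

Let $Z$ and $j$ be the set and index found, and put $J\equiv[\min Z,\max Z]$. On $J$ define

$$\phi_k^-\equiv w_{j,k}\max_{s\in J,\ s\le k}u_{j,s},\qquad \phi_k^+\equiv w_{j+1,k}\max_{s\in J,\ s\ge k}u_{j+1,s},\qquad\phi\equiv\max\{\phi^-,\phi^+\}.$$

Here and below, $\phi^-$ and $\gamma_j$ are omitted if $j=0$, and $\phi^+$ and $\gamma_{j+1}$ are omitted if $j=n$. Then $\phi>0$ and $\phi\ge|r|$, with equality on $Z$. This proves (b).

The identities

$$\phi^-_{k+1}=\max\{|r_{k+1}|,\gamma_{j,k}\phi^-_k\},\qquad\phi^+_k=\max\{|r_k|,\phi^+_{k+1}/\gamma_{j+1,k}\}$$

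and the ordering of the growth factors give $\gamma_{j,k}\phi_k\le\phi_{k+1}\le\gamma_{j+1,k}\phi_k$. Hence $\phi/w_i$ is nondecreasing for $i\le j$ and nonincreasing for $i>j$, which proves (a).

For (c), suppose that $\phi_k=\phi^-_k=w_{j,k}u_{j,l}$ with $l\le k$. Since $\phi/w_j$ is nondecreasing and dominates $u_j$, it is constant on $[l,k]$, and $l$ is a contact. Thus $l\le s$, and (c) holds with $i=j$. If $\phi_k=\phi_k^+$, the symmetric argument applies with $i=j+1$. ∎

**Proposition 3.5.** *Let $\mathcal B$ be tame and $C\ge0$. Let $D(b)=\operatorname{diag}(\gamma_1(b),\dots,\gamma_n(b))$ be definable with positive diagonal entries. Let $G$ be definable, with $G(b,\cdot):\mathbb R^n\to\mathbb R^n$ having Lipschitz constant $\ell(b)$. Then the sequences $(b_k,x_k)_{k\in I}$ satisfying*

$$(b_k)\in\mathcal B,\qquad x_{k+1}=D(b_k)\big(x_k+G(b_k,x_k)\big),\qquad\sum_{k\in I^-}\ell(b_k)\le C\tag{6}$$

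*form a tame family.*

*Proof.* The proof is by induction on $n$, the case $n=0$ being trivial. Since $C$ is arbitrary, the maximum norm may be used on $\mathbb R^n$. By Lemma 3.1, it suffices to fix a wall $\omega(b,x)=\xi-\psi(b,v)$ and to bound the runs of the sign of $r_k\equiv\omega(b_k,x_k)$.

Let $\kappa\ge1$ be a Lipschitz constant of $\psi$ in $v$, and put $\delta\equiv1/(12\kappa)$. By (2) and the tameness of $\mathcal B$, the interval $I$ splits into boundedly many intervals, on each of which the sum in (6) is at most $\delta$ and the order of $\gamma_1(b_k),\dots,\gamma_n(b_k)$ is fixed. It may be assumed that $I$ is one of these. Choose positive sequences $w_j$ with $w_{j,k+1}=\gamma_j(b_k)w_{j,k}$.

*Step 1: the comparison system.* Let $\pi(b,x)\equiv(v,\psi(b,v))$, and consider

$$\hat x_{k+1}=D(b_k)\big(\hat x_k+G(b_k,\pi(b_k,\hat x_k))\big).\tag{7}$$

Write $\hat x=(\hat v,\hat\xi)$. The equations for $\hat v$ do not involve $\hat\xi$. They have the form (6) in dimension $n-1$, with Lipschitz constants $\kappa\ell(b_k)$. Given $(b_k,\hat v_k)$, the equation for $\hat\xi$ has the form in Lemma 3.3. Consequently the sequences $(b_k,\hat x_k)$ solving (7), over all members of $\mathcal B$ with Lipschitz sum at most $\delta$, form a tame family.

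Put $\hat r_k\equiv\omega(b_k,\hat x_k)$. The signs of $\hat r_k$ and of $|\hat r_{k+1}|-\gamma_j(b_k)|\hat r_k|$ are labels of $(b_k,\hat x_k)$. There is therefore an integer $M$, the same for all these solutions, with the following property. The index interval splits into fewer than $M$ intervals, on each of which $\hat r$ has constant sign and every $|\hat r|/w_j$ is monotone.

Suppose, for a contradiction, that $\operatorname{sign}r$ has at least $R(n,M)$ runs. Let $J$ and $\phi$ be furnished by Lemma 3.4, applied to the $w_j$ in order of growth.

*Step 2: a nearby solution of (7).* Define

$$\Delta_k(e)\equiv G(b_k,\pi(b_k,x_k+e))-G(b_k,x_k).$$

Since $\|\pi(b_k,x_k)-x_k\|=|r_k|\le\phi_k$,

$$\|\Delta_k(e)\|\le\ell(b_k)(\kappa\|e\|+\phi_k)\le2\ell(b_k)\phi_k\quad\text{whenever }\|e\|\le2\delta\phi_k.$$

The sequence $\hat x=x+e$ solves (7) on $J$ exactly when the components of $e$ satisfy

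$$\frac{e_{j,k+1}}{w_{j,k+1}}-\frac{e_{j,k}}{w_{j,k}}=\frac{\Delta_{j,k}(e_k)}{w_{j,k}},\qquad k\in J^-.$$

These equations hold at any fixed point of the mapping

$$(\mathcal Te)_{j,k}\equiv\begin{cases}\displaystyle w_{j,k}\sum_{s\in J^-,\ s<k}\frac{\Delta_{j,s}(e_s)}{w_{j,s}}&\text{if }\phi/w_j\text{ is nondecreasing},\\[3ex]\displaystyle-w_{j,k}\sum_{s\in J^-,\ s\ge k}\frac{\Delta_{j,s}(e_s)}{w_{j,s}}&\text{otherwise}.\end{cases}$$

By Lemma 3.4(a), every index $s$ in either sum satisfies $\phi_s/w_{j,s}\le\phi_k/w_{j,k}$. Thus $\mathcal T$ maps the box $\{e:\|e_k\|\le2\delta\phi_k,\ k\in J\}$ continuously into itself. Brouwer's theorem yields a solution of (7) on $J$ with

$$|\hat r_k-r_k|\le2(1+\kappa)\delta\phi_k\le\tfrac13\phi_k.\tag{8}$$

*Step 3: comparison of signs.* Split $J$ into fewer than $M$ intervals as in Step 1. By Lemma 3.4(b), one of them contains two contacts $k_0<k_1$ in different runs of $\operatorname{sign}r$. At every contact $s$, (8) gives $|\hat r_s|\ge\frac23\phi_s$.

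Every other $k\in[k_0,k_1]$ lies between consecutive contacts $s,s'\in[k_0,k_1]$. With $i$ as in Lemma 3.4(c), monotonicity of $|\hat r|/w_i$ gives

$$\frac{|\hat r_k|}{w_{i,k}}\ge\min\Big\{\frac{|\hat r_s|}{w_{i,s}},\frac{|\hat r_{s'}|}{w_{i,s'}}\Big\}\ge\frac23\,\frac{\phi_k}{w_{i,k}}.$$

Hence $|\hat r_k|\ge\frac23\phi_k$ throughout $[k_0,k_1]$. By (8), $r$ has the same sign as $\hat r$ there, and that sign is constant. This contradicts the choice of $k_0$ and $k_1$. ∎

The main result can now be stated. Let $x=(x^1,\dots,x^\nu)$ be divided into blocks, and write $b^j\equiv(p,k,x^1,\dots,x^{j-1})$. In definability assumptions, $k$ is regarded as a real variable.

**Theorem 3.6.** *For $j=1,\dots,\nu$, let $S^j$ and $G^j$ be definable. Suppose that $S^j(b^j)$ is symmetric positive definite and that $G^j(b^j,\cdot)$ has Lipschitz constant $\ell^j(b^j)$. For every label $\chi$ there is $N$ with the following property. For every $p$, every $K$, and every solution of*

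$$x^j_{k+1}=S^j(b^j_k)\big(x^j_k+G^j(b_k^j,x_k^j)\big),\qquad j=1,\dots,\nu,\quad 0\le k<K,\tag{9}$$

*the sequence $\chi(p,k,x_k)$, $0\le k\le K$, has at most $N(1+\Lambda)$ runs, where*

$$\Lambda\equiv\sum_{k=0}^{K-1}\sum_{j=1}^{\nu}\ell^j(b^j_k).$$

*No continuity of $S^j$ or $G^j$ with respect to $b^j$ is required.*

*Proof.* It is first shown that Proposition 3.5 holds with a definable symmetric positive definite $S(b)$ in place of $D(b)$. By definable selection, $S=ODO^{\rm T}$, where $O(b)$ is orthogonal, $D(b)$ is positive diagonal, and both are definable.

Let $a$ be the successor mapping of $\mathcal B$. For each entry $o$ of $O$, the sign of $o(a(b_k))-o(b_k)$ has boundedly many runs. On each run the absolute increments of $o(b_k)$ sum to at most $2$. Hence $\sum_k\|O(b_{k+1})-O(b_k)\|$ is bounded over $\mathcal B$.

For $k\in I^-$, put $z_k\equiv O(b_k)^{\rm T}x_{k+1}$. Then $z_{k+1}=D(a(b_k))(z_k+\tilde G(b_k,z_k))$, where

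$$\tilde G(b,z)\equiv O(a(b))^{\rm T}\Big[\big(O(b)-O(a(b))\big)z+G\big(a(b),O(b)z\big)\Big].$$

The mapping $\tilde G(b_k,\cdot)$ has Lipschitz constant $\|O(b_{k+1})-O(b_k)\|+\ell(b_{k+1})$, and these constants have a uniformly bounded sum. Proposition 3.5 shows that the sequences $(b_k,z_k)$ form a tame family. Since $(b_{k+1},x_{k+1})$ is a definable function of $(b_k,z_k)$, the sequences $(b_k,x_k)$ also form a tame family.

Starting from the tame family $(p,k)$, apply this result to the blocks $x^1,\dots,x^\nu$ in turn. The solutions of (9) on arbitrary index intervals with total Lipschitz sum at most $1$ then form a tame family. Let $N$ bound the runs of $\chi$ on this family, and apply (2) with $\delta=1$. ∎

Any coefficients in the data may be included in $p$. For semialgebraic data, $N$ can therefore be chosen to depend only on the dimensions and on the number and degrees of the defining polynomials.

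The converse statements use the following observation. If $\zeta\in\mathbb C\setminus\{0\}$ and $\vartheta\equiv|\arg\zeta|\in(0,\pi]$, then

$$\operatorname{sign}\operatorname{Re}\zeta^k,\ 0\le k\le K,\quad\text{has at least } K\vartheta/(2\pi)\text{ runs}.\tag{10}$$

Indeed, during one run the angles $k\vartheta$ stay in an interval of length $\pi$. A run thus has at most $1+\pi/\vartheta\le2\pi/\vartheta$ elements.

**Theorem 3.7.** *For $A\in\mathbb R^{n\times n}$, the following statements are equivalent:*

(i) *$A$ is diagonalizable and all its eigenvalues are real and positive.*

(ii) *For every definable Lipschitz $F:\mathbb R^n\to\mathbb R^n$ and every label $\chi$, the number of runs of $\chi(x_k)$, $0\le k\le1/h$, is bounded over all $h\in(0,1]$ and all solutions of $x_{k+1}=Ax_k+hF(x_k)$.*

*Proof.* If $A=WDW^{-1}$ with $W$ real and $D$ positive diagonal, then $z=W^{-1}x$ satisfies

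$$z_{k+1}=D\big(z_k+hD^{-1}W^{-1}F(Wz_k)\big).$$

Theorem 3.6 gives (ii).

Suppose that (i) fails. Then one of three cases occurs.

- If $A$ has an eigenvalue $\zeta\notin[0,\infty)$, take $F=0$.
- If $A$ is singular, take $F(x)=-x$ and $\zeta=-h$.
- If $A$ has an upper Jordan block of size $d\ge2$ with eigenvalue $\gamma>0$, work in a real Jordan basis. Let $F$ be the matrix whose only nonzero entry is $-1$, in the lower left corner of that block. With $\eta=h^{1/d}e^{\mathrm i\pi/d}$, the vector $(1,\eta,\dots,\eta^{d-1})$ in this block is an eigenvector of $A+hF$ with eigenvalue $\zeta=\gamma+\eta$.

In each case, a fixed linear functional of some real solution equals $\operatorname{Re}\zeta^k$, and $|\arg\zeta|/h\to\infty$ as $h\to0$. By (10), statement (ii) fails. ∎

*Example 3.8.* Linear growth in $\Lambda$ cannot be improved, as (10) shows for $x_{k+1}=(1+\mathrm ih)x_k$ in $\mathbb C\cong\mathbb R^2$.

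Lipschitz continuity cannot be replaced by Hölder continuity. For rational $\alpha\in(0,1)$, the semialgebraic recursion $x_{k+1}=x_k-h\operatorname{sign}(x_k)|x_k|^\alpha$ has the solution $x_k=(-1)^k(h/2)^{1/(1-\alpha)}$.

Definability cannot be replaced by smoothness. Let $\psi(t)=e^{-1/t}\sin(1/t)$ and $\psi(0)=0$. The sequence $x_k=\psi(kh)$ solves a recursion with $S=1$ and $\Lambda=0$, but its number of sign changes for $k\le1/h$ is unbounded as $h\to0$.

## 4. Specialization of results to time-stepping methods

A definable vector field $F(p,t,y)$ is called *block Lipschitz* if $y$ and $F$ are divided into blocks such that $F^j$ depends only on $(p,t,y^1,\dots,y^j)$ and is $L$-Lipschitz in $y^j$, for a fixed $L$. With one block, this is Lipschitz continuity in $y$.

Put $t_k\equiv kh$. A linear multistep method [10] for $\dot y=F(p,t,y)$ has the form

$$\sum_{i=0}^s\alpha_iy_{k+i}=h\sum_{i=0}^s\beta_iF(p,t_{k+i},y_{k+i}),\qquad\alpha_s=1.\tag{11}$$

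Its characteristic polynomials are $\rho(\zeta)\equiv\sum\alpha_i\zeta^i$ and $\sigma(\zeta)\equiv\sum\beta_i\zeta^i$. The method is *irreducible* if they have no common root.

**Theorem 4.1.** *Let $F$ be block Lipschitz and $\chi$ a label. Fix a Runge–Kutta method, or a method (11) for which all roots of $\rho$ are simple and positive. Then there are $h_0>0$ and $N$ such that, for every $h\in(0,h_0]$, every $p$ and $K$, and all starting values, the sequence $\chi(p,t_k,y_k)$, $0\le k\le K$, has at most $N(1+Kh)$ runs.*

*Proof.* Regard $h$ as a parameter. For $h_0$ sufficiently small, any implicit equations can be solved block by block by the contraction mapping theorem. The solution in block $j$ is definable. It is Lipschitz in the preceding values of block $j$, with a constant independent of $h$, $p$, $t$, and the earlier blocks.

A Runge–Kutta method therefore has the form (9), with $S^j=I$ and $\ell^j\le ch$ for a constant $c$.

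For (11), put $z_k^j\equiv(y_k^j,\dots,y^j_{k+s-1})$. Then

$$z^j_{k+1}=C^jz^j_k+h\Phi^j(p,h,k,z_k^1,\dots,z_k^j),$$

where $C^j$ is the block companion matrix of $\rho$ and $\Phi^j$ is definable and uniformly Lipschitz in $z^j$. The matrix $C^j$ is diagonalizable with positive eigenvalues. The change of variables in the proof of Theorem 3.7 again gives (9) with $\ell^j\le ch$.

In both cases, set $G^j=0$ for $h\notin(0,h_0]$ and apply Theorem 3.6. ∎

The root condition is also necessary.

**Theorem 4.2.** *Let (11) be irreducible, and suppose that $\rho$ has a root that is multiple or lies outside $(0,\infty)$. Then there are a linear vector field on $\mathbb R^2$ and $c>0$ with the following property. For all sufficiently small $h$, the method has solutions with arbitrarily small starting values for which the sign of the first component has at least $ch^{-1/2}$ runs on $0\le k\le1/h$. If the root lies outside $(0,\infty)$, there are at least $c/h$ runs.*

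*Proof.* Let $\zeta_0$ be the root and $d$ its multiplicity. Since $\sigma(\zeta_0)\ne0$, one can write $\rho/\sigma=c_0\psi^d$ near $\zeta_0$. Here $c_0\ne0$ and $\psi$ is analytic, with $\psi(\zeta_0)=0$ and $\psi'(\zeta_0)=1$.

Take $F(y)=c_0\mathrm i^dy$ on $\mathbb C\cong\mathbb R^2$, and put

$$\zeta\equiv\psi^{-1}(\mathrm ih^{1/d})=\zeta_0+\mathrm ih^{1/d}+O(h^{2/d}).$$

Then $\rho(\zeta)=hc_0\mathrm i^d\sigma(\zeta)$, so $y_k=\varepsilon\zeta^k$ solves (11) for every $\varepsilon>0$. If $\zeta_0\notin(0,\infty)$, then $|\arg\zeta|$ is bounded away from zero. Otherwise $d\ge2$ and $|\arg\zeta|\sim h^{1/d}/\zeta_0$. The result follows from (10). ∎

*Remark 4.3.* The two-step BDF has $\rho(\zeta)=(\zeta-1)(\zeta-\frac13)$, so Theorem 4.1 applies. For the three-step BDF, $\rho$ has the factor $11\zeta^2-7\zeta+2$, whose roots are not real. The Adams methods with $s\ge2$ have $\rho(0)=0$. Theorem 4.2 applies to these methods, although they are convergent.

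Since $S^j$ is unrestricted in Theorem 3.6, the bound can also be made independent of stiffness.

**Corollary 4.4.** *Let $F(p,y)$ be definable and $L$-Lipschitz in $y$, and let $\chi(p,y)$ be a label. There is $N$ such that the following statements hold for every $p$, every $T>0$, and every symmetric positive semidefinite matrix $B$.*

(i) *For every $h>0$, the sequence $\chi(p,y_k)$, $0\le k\le T/h$, has at most $N(1+LT)$ runs along each solution of*

$$(I+hB)y_{k+1}=y_k+hF(p,y_k).\tag{12}$$

(ii) *Along each solution of $\dot y=-By+F(p,y)$, the horizon $[0,T]$ splits into at most $N(1+LT)$ real intervals on which $\chi(p,y(t))$ is constant.*

*Proof.* For (i), regard $B$ and $h$ as parameters and take $S=(I+hB)^{-1}$ in Theorem 3.6.

For (ii), it suffices to treat membership in a nonempty closed definable set $E$. Suppose that $(p,y(t))$ lies alternately inside and outside $E$ at $R$ increasing times. Choose $\varepsilon>0$ smaller than the distance to $E$ of each outside point. For fixed $B$, the scheme (12) converges uniformly as $h\to0$. For small $h$, the label indicating whether $\operatorname{dist}((p,y_k),E)<\varepsilon$ therefore has at least $R$ runs. Statement (i), with $\varepsilon$ as a further parameter, gives the required bound on $R$. ∎

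## 5. Active sets and sensitivities of nonlinear programs

Consider first the NLP (3) with the state $y$ of a dynamic system as its parameter. Let $f$ and $g$ be definable and $C^2$. Let $(\tilde x,\tilde\mu)$ be a continuous definable branch of regular KKT points on an open set $D_y$, and put $F(y)\equiv\Psi(y,\tilde x(y))$, where $\Psi$ is definable and $C^1$. Time and problem parameters may be included in $y$. The state and sensitivity equations are

$$\dot y=F(y),\qquad\dot Y=F'(y;Y),\tag{13}$$

where $Y$ has a fixed number of columns.

Given a numerical solution $(y_k,Y_k)$, let $A_k^+,A_k^0,A_k^-$ be the index sets at $y_k$, and let $(X_k,U_k)$ solve (4) with $P=Y_k$. Define the *lexicographic active set*

$$\mathcal J_k\equiv A^+_k\cup\{i\in A_k^0:\text{row }i\text{ of }U_k\text{ is lexicographically positive}\}.$$

**Theorem 5.1.** *Fix a compact set $E\subset D_y$ and a method as in Theorem 4.1. There are $h_0>0$ and $N$ with the following property. If $h\le h_0$ and a numerical solution of (13) has all its $y$-values, including any stage values, in $E$, then*

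$$(A_k^+,A_k^0,A_k^-,\mathcal J_k),\qquad0\le k\le K,$$

*has at most $N(1+Kh)$ runs. Moreover, $(X_k,U_k)$ is the solution of the classical system for $\mathcal J_k$.*

*Proof.* Enlarge $E$ to a finite union of closed balls in $D_y$, which is definable. By Theorem 2.2, $F$ is $PC^1$. It is thus Lipschitz on $E$, and its local Lipschitz constants there are bounded.

Extend $F$ from $E$ as in section 2.1, and replace $F'(y;Y)$ by zero for $y\notin E$. By section 2.2, the resulting vector field is block Lipschitz, the blocks being $y$ and the successive columns of $Y$. The four index sets form a label of $(y,Y)$, so Theorem 4.1 gives the bound.

For $i\in A_k^0$, the last condition in (4) says that $U_i$ and $V_i$ are lexicographically nonnegative and that one of them vanishes. Hence (5) holds with $\mathcal J=\mathcal J_k$. ∎

If the previous index set is tried first at each step and checked against (4), the nonsmooth system therefore needs to be solved at most $N(1+Kh)$ times along the sequence $(y_k,Y_k)$.

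Next, fix $T>0$, and put $h\equiv T/K$ and $\theta_k\equiv(p,h,kh)$. Consider the discretized optimal control problem

$$\begin{aligned}\min_{y,u}\quad&\varphi(p,y_0,y_K)+h\sum_{k=0}^{K-1}f(\theta_k,y_k,u_k)\\ \text{s.t.}\quad&y_{k+1}=y_k+hF(\theta_k,y_k,u_k),\quad g(\theta_k,y_k,u_k)\le0,\quad0\le k<K,\\&c(p,y_0,y_K)=0.\end{aligned}\tag{14}$$

All data are $C^2$, the stage data $f,F,g$ are definable, and $g$ has $m$ components. Since $F$ and $f$ may depend on $h$, explicit Runge–Kutta transcriptions with piecewise constant controls are included.

Let $\lambda_{k+1}$ and $h\mu_k$ be the multipliers of stage $k$, and put $H\equiv f+\lambda^{\rm T}F+\mu^{\rm T}g$. At a KKT point of (14), each tuple $(\theta_k,y_k,\lambda_{k+1},u_k,\mu_k)$ is a KKT point of the *stage program*

$$\min_u\ f(\theta,y,u)+\lambda^{\rm T}F(\theta,y,u)\quad\text{s.t.}\quad g(\theta,y,u)\le0.\tag{15}$$

In addition, $\lambda_k=\lambda_{k+1}+h\nabla_yH$ at that tuple, where the equation for $k=0$ defines $\lambda_0$. The active set of (14) is the sequence of stage active sets $\mathcal A_k\equiv\{i:g_i(\theta_k,y_k,u_k)=0\}$.

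**Theorem 5.2.** *Let $\Omega$ be a compact definable set of regular KKT points of (15), containing at most one pair $(u,\mu)$ for each $(\theta,y,\lambda)$. There is an integer $M$, depending only on $f,F,g,\Omega$, and $T$, with the following property. For every $K$ and $p$, and every KKT point of (14) whose stage tuples lie in $\Omega$, the sequence $(\mathcal A_k)$ has at most $M$ runs. For each $K$, these KKT points have at most $(2^mK)^M$ distinct active sets, over all values of $p$.*

*Proof.* The set $\Omega$ is the graph of a definable mapping $(\theta,y,\lambda)\mapsto(u,\mu)$, which is continuous because $\Omega$ is compact. By Theorem 2.2, this mapping is locally Lipschitz, and hence Lipschitz on its compact domain.

Substitute it into $(F,-\nabla_yH)$, and extend the result to a definable mapping $\Gamma$ with a global Lipschitz constant $L$. The sequence $z_k\equiv(y_k,\lambda_k)$ satisfies

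$$z_{k+1}=z_k+h\Gamma(\theta_k,y_k,\lambda_{k+1}).\tag{16}$$

If $hL>\frac12$, there are at most $K<2LT$ runs. If $hL\le\frac12$, then (16) is a contraction equation for $z_{k+1}$. Its solution has the form $z_{k+1}=z_k+G(\theta_k,z_k)$ with $G$ definable. For fixed $\theta$, differences satisfy

$$\|\Delta G\|\le hL(\|\Delta z\|+\|\Delta G\|),$$

so $G(\theta,\cdot)$ has Lipschitz constant $2hL$.

The set $\mathcal A_k$ is a label of $(p,h,k,z_k)$. Theorem 3.6, with $\Lambda=2LT$, therefore gives $M$. A sequence with at most $M$ runs is specified by $M$ pairs, each consisting of a starting index and a subset of $\{1,\dots,m\}$. This gives the count. ∎

*Remark 5.3.* Suppose that $F$ is affine in $u$, $\nabla^2_{uu}f$ is positive definite, $g$ is convex in $u$, and the active gradients $\nabla_ug_i$ are always linearly independent. Then $\Omega$ may be taken to be the set of all KKT points of (15) in any closed ball. Problem (14) itself need not be convex. An active pure state constraint has $\nabla_ug_i=0$ and is excluded by the hypothesis.

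In the linear-quadratic case, neither compactness nor a constraint qualification is needed.

**Corollary 5.4.** *In (14), let*

$$F=Ay+Bu,\qquad f=\tfrac12(y^{\rm T}Qy+u^{\rm T}Ru),\qquad g=Cu-d,$$

*with $Q$ symmetric and $R$ symmetric positive definite. Put $L\equiv\|A\|+\|Q\|+\|BR^{-1}B^{\rm T}\|$. There is $N$, depending only on $m$ and the dimensions of $y$ and $u$, such that the conclusions of Theorem 5.2 hold for all KKT points, with $M=\lceil N(1+LT)\rceil$.*

*In particular, suppose that $Q$ is positive semidefinite, the terminal cost is a convex quadratic in $y_K$, and the endpoint condition is $y_0=p$. Then the explicit solution has at most $(2^mK)^M$ critical regions.*

*Proof.* Let $\mathcal U\equiv\{u:Cu\le d\}$, which may be assumed nonempty. The unique solution of (15) is

$$\tilde u(\lambda)=R^{-1/2}\operatorname{proj}_{R^{1/2}\mathcal U}\big(-R^{-1/2}B^{\rm T}\lambda\big).$$

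Hence $B\tilde u$ has Lipschitz constant $\|BR^{-1}B^{\rm T}\|$. Equation (16) holds with the $L$-Lipschitz mapping

$$\Gamma(y,\lambda)=\big(Ay+B\tilde u(\lambda),\,-Qy-A^{\rm T}\lambda\big).$$

This mapping, the number $L$, and the stage active set are semialgebraic in all their arguments, including $A,B,Q,R,C,d$. Repeat the proof of Theorem 5.2 with these data as parameters, setting $G=0$ when they are inadmissible or $hL>\frac12$. The final assertion follows because critical regions are indexed by optimal active sets. ∎

*Example 5.5.* Let $T=1$, $K\ge2$, $A=-1$, $B=R=1$, and $Q=0$. Impose $u\ge-1$ and $y_0=p$, and use the terminal cost $y_K^2/2$. Then

$$\lambda_K=y_K,\qquad\lambda_k=(1-h)\lambda_{k+1},\qquad u_k=\max\{-1,-\lambda_{k+1}\}.$$

Running the dynamics backward shows that every $\lambda_K>0$ occurs for some $p$. Every terminal segment of stages is therefore an optimal active set. With $n$ uncoupled copies there are $(K+1)^n$ critical regions, so the degree of the polynomial bound must grow with the dimensions.

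Finally, Theorem 5.2 limits the cycling approach of [23] to polynomially many linear systems, even when all $mK$ inequality constraints are weakly active. A set $\mathcal J$ of inequality constraints of (14) is viewed below as a sequence of $K$ stage sets.

---

**Algorithm 1.** Evaluate a lexicographic derivative of the solution of (14).

**Require:** a regular KKT point of (14) and a nonsingular matrix $P$.

1. Enumerate the sets $\mathcal J$ with $A^+\subset\mathcal J\subset A^+\cup A^0$ in order of increasing number of runs.
2. For each $\mathcal J$, solve the classical system for $\mathcal J$ to obtain $(X,U)$.
3. At the first solution that satisfies (4), return $(XP^{-1},UP^{-1})$.

---

**Corollary 5.6.** *Assume the setting of Theorem 5.2. Suppose that (14) has a regular KKT point at $p^0$, and that the stage tuples of the corresponding local solution lie in $\Omega$ for all $p$ near $p^0$. Then the B-subdifferential of the primal-dual solution at $p^0$ has at most $(2^mK)^M$ elements. Algorithm 1 returns the lexicographic derivative after at most $(2^mK)^M$ linear solves.*

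*Proof.* Let the solution be differentiable at a point $p$ near $p^0$, with active set $\mathcal J$. By continuity, $A^+\subset\mathcal J\subset A^+\cup A^0$, where $A^+$ and $A^0$ refer to $p^0$. By Theorem 5.2, $\mathcal J$ has at most $M$ runs.

Along the solution, each constraint in $\mathcal J$ attains its maximum value zero at $p$, so its derivative vanishes there. The multipliers outside $\mathcal J$ vanish near $p$. The Jacobian at $p$ therefore solves the classical system for $\mathcal J$ at $p$, with $P=I$.

Passing to subsequences with constant $\mathcal J$ shows that every B-subdifferential element at $p^0$ solves the classical system at $p^0$ for one of these sets. Each such system has a unique solution, which proves the first assertion.

The lexicographic derivative is a B-subdifferential element. Its product with $P$ therefore solves both (4) and the classical system for some $\mathcal J$ with at most $M$ runs. Algorithm 1 stops no later than this set, and uniqueness in (4) shows that its output is correct. ∎

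## 6. Conclusions

Switching bounds have been obtained for definable difference equations consisting of a symmetric positive definite linear part and a Lipschitz perturbation. The number of steps enters only through the sum of the Lipschitz constants. The bounds identify the irreducible linear multistep methods whose switching counts remain bounded under mesh refinement, and they apply to the lexicographic sensitivity equations of embedded NLPs. For optimal control problems on a fixed horizon with regular stage programs, they replace the exponential count of active sets by a polynomial one.

The constants produced by Lemma 3.4 grow like towers of exponentials, so the results describe growth with the mesh and do not give practical operation counts. Explicit constants for linear-quadratic problems are a natural next goal. Pure state constraints need different methods: third-order state constraints can produce infinitely many junctions in continuous time [19], so a bound that grows with $K$ should be expected in that case.
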